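\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\PV}{\mathsf{P}_V}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of global convergence for CBO]
{A short proof of global convergence for consensus-based optimization in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Huang and Kouhkouh for mean-field Consensus-Based Optimization in a separable Hilbert space. The usual argument bounds the mass near the minimizer under an a priori bound on the consensus point, and justifies that bound afterwards by continuation. We show instead that a smoothed version of this mass satisfies a closed linear differential inequality at all times. No a priori bound, stopping time or boundary-layer analysis is then needed. The proof uses weaker assumptions on the objective, gives an explicit threshold for the inverse temperature, and yields exponential decay on the whole prescribed time interval.
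\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a non-convex function using only its values. Particles drift toward a Gibbs-weighted average of their positions, called the consensus point, and are perturbed by a noise proportional to their distance from it. Convergence of the mean-field dynamics in $\mathbb{R}^d$ was proved by Carrillo, Choi, Totzeck and Tse \cite{CCTT} for well-prepared initial data, and by Fornasier, Klock and Riedl \cite{FKR} when the minimizer lies in the support of the initial law.

The strategy of \cite{FKR} has since been adapted to many models, among them truncated noise \cite{FRRS}, multiple minimizers \cite{FS}, bi-level problems \cite{CSRKE} and non-vanishing noise \cite{FHKM}. Huang and Kouhkouh \cite{HK} carried it over to the problem
\[
    \text{Find } x^*\in \operatorname*{argmin}_{x\in H}\cE(x),
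\]
with $H$ a separable Hilbert space; see \cite{HHK} for a time-discrete particle scheme in that setting. Their main result \cite[Theorem 3.6]{HK} says that, for a large inverse temperature, the mean squared distance to $x^*$ decays exponentially until it reaches a prescribed accuracy. The purpose of this note is to give a simpler proof of that theorem.

\subsection{Model Formulation}

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space, and let $W^Q$ be an $H$-valued Wiener process with trace-class covariance $Q$. Fix a finite-dimensional subspace $V\subset H$, with orthogonal projection $\PV$, and parameters $\lambda,\sigma,\alpha>0$. The model of \cite{HK} is
\begin{equation}\label{eq:cbo}
\begin{gathered}
    \dd X_t=-\lambda(X_t-\mm_t)\,\dd t+\sigma\|X_t-\mm_t\|\,\PV\,\dd W^Q_t,\qquad X_0=\xi,\\
    \mm_t:=\frac{\EE\big[X_t\,e^{-\alpha\cE(X_t)}\big]}{Z_t},\qquad Z_t:=\EE\big[e^{-\alpha\cE(X_t)}\big].
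\end{gathered}
\end{equation}
Here $\mm_t$ is the consensus point, written $\mm_\alpha(\mu_t)$ in \cite{HK}. As in that paper, a solution on $[0,T]$ is a continuous adapted process satisfying \eqref{eq:cbo} with $\EE[\sup_{t\le T}\|X_t\|^2]<\infty$. We set
\[
    E(t):=\EE\big[\|X_t-x^*\|^2\big],\qquad b:=\sigma^2\,\mathrm{Tr}(\PV Q\PV).
\]
In the notation of \cite{HK}, $b=\sigma^2L_{\mathsf D}^2$.

\subsection{Analytical Challenges and Main Contributions}

The difficulty is a circular dependence. The Laplace principle places $\mm_t$ near $x^*$ if some mass stays near $x^*$. That mass can be bounded from below if $\mm_t$ stays bounded, uniformly in $\alpha$. In \cite{FKR,HK} the circle is broken by stopping times and a continuation argument, while in \cite{FRRS} the dynamics is truncated. The mass bound itself is obtained by splitting a ball into regions that are estimated separately. This is the case for the exponential mollifier of \cite[Proposition 4.6]{FKR}, \cite[Lemma 3.3]{HK} and \cite[Proposition C.2]{CSRKE}, and also for the polynomial test function of \cite[Lemma 17]{FRRS}.

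We remove both the continuation argument and the splitting.

\begin{enumerate}
    \item \textbf{A Closed Linear Inequality for the Mass:} Take $x^*=0$, and let $M(t)$ be a smoothed mass of a small ball. It satisfies $M'\gtrsim-(M+M\|\mm_t\|^2)$. Only the \emph{product} $M\|\mm_t\|^2$ needs to be controlled, and in this product $M$ cancels the small denominator of the Laplace bound. We obtain
    \[
        M'\ge-\gamma\,(M+\kappa_\alpha)
    \]
    at all times, where $\gamma$ does not depend on $\alpha$ and $\kappa_\alpha\to0$ as $\alpha\to\infty$.

    \item \textbf{A Mass Estimate without Cases:} For the test function $(r^2-\|x\|^2)_+^k$ with $k$ large, the required bound on the generator follows from two applications of $z^2-2zw\ge-w^2$.
\end{enumerate}

Several ingredients are not ours. The use of $E(t)$, the idea of following a test function supported near $x^*$, and the near/far splitting in the Laplace bound come from \cite{FKR}. The second-moment form of that splitting and the energy inequality \eqref{eq:energy} are as in \cite{HK}. Polynomial test functions appear in CBO in \cite{FRRS,FS}, and high powers of $1-|x|^2$ are classical cut-offs for non-divergence elliptic equations \cite[Chapter 9]{GT}. The closest relative of item (1) known to us is the differential inequality for $Z_t$ in \cite{CCTT}, which is used there for smooth objectives and well-prepared data.

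\subsection{Organization}

\textbf{Section \ref{sec:setting}} states the assumptions, compares them with those of \cite{HK}, and records one It\^o identity. \textbf{Section \ref{sec:convergence}} proves the theorem. From stochastic analysis we use only the finite-dimensional It\^o formula and the Burkholder--Davis--Gundy inequality $\EE[\sup_{t\le T}|N_t|]\le c\,\EE[\,[N]_T^{1/2}\,]$ for continuous local martingales with $N_0=0$; see \cite[Chapter IV]{RY}.

\section{Assumptions and Preliminary Analysis}\label{sec:setting}

\begin{assumption}[The Objective Function]\label{as:objective}
The function $\cE:H\to[0,\infty)$ has the following properties.
\begin{enumerate}
    \item It is continuous, and $\cE(x^*)=0$.
    \item For every $\eta>0$, we have $\inf\{\cE(x):\|x-x^*\|^2>\eta\}>0$.
    \item The constant $K:=\sup_{x\in H}\|x-x^*\|^2e^{-\cE(x)}$ is finite.
\end{enumerate}
\end{assumption}

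\begin{assumption}[The Active Subspace and the Initial Law]\label{as:subspace}
The initial condition satisfies $\EE[\|\xi\|^2]<\infty$, and:
\begin{enumerate}[label=(\roman*)]
    \item $x^*\in V$, and $\xi\in V$ almost surely;
    \item there is $\lambda_{\min}>0$ with $\langle v,Qv\rangle\ge\lambda_{\min}\|v\|^2$ for all $v\in V$;
    \item $\mathbb{P}(\|\xi-x^*\|<r)>0$ for every $r>0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with \cite{HK}]\label{rem:compare}
Assumption 3.4 of \cite{HK} contains (1) and gives $\cE(x)\ge\min\{\ell_1\|x-x^*\|^2,\ell_2\}$ with $\ell_1,\ell_2>0$, hence (2). Assumption 2.1 of \cite{HK} gives $\cE(x)\ge c\|x\|^p$ for large $\|x\|$, with $c>0$ and $p\ge1$, hence (3). We do not need the Lipschitz condition or the upper growth bound imposed there.

Conditions (i) and (ii) are Assumption 2.4 of \cite{HK}. Condition (iii) is not repeated in the statement of \cite[Theorem 3.6]{HK}, but it is the first hypothesis of \cite[Lemma 3.3]{HK}, on which the proof of that theorem rests. It cannot be omitted: if $\xi$ is a constant $x_0\in V\setminus\{x^*\}$, then $X_t\equiv x_0$ solves \eqref{eq:cbo} for every $\alpha$.
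\end{remark}

Both assumptions are in force from now on. Since $x^*\in V$, they are preserved, along with \eqref{eq:cbo}, when $X$ and $\cE$ are replaced by $X-x^*$ and $\cE(\cdot+x^*)$. We therefore take $x^*=0$, and write $h_t:=X_t-\mm_t$. By dominated convergence, $Z_t>0$ and $\mm_t$ are continuous in $t$.

\begin{lemma}[Invariance and Radial It\^o Formula]\label{lem:ito}
Every solution of \eqref{eq:cbo} stays in $V$. If $f\in C^2(\mathbb{R})$ and $f''(y)=0$ for all large $y$, then
\begin{equation}\label{eq:ito}
\begin{aligned}
    \frac{\dd}{\dd t}\EE\big[f(\|X_t\|^2)\big]
    =\EE\Big[&f'(\|X_t\|^2)\big(b\|h_t\|^2-2\lambda\langle X_t,h_t\rangle\big)\\
    &+2\sigma^2f''(\|X_t\|^2)\,\|h_t\|^2\langle X_t,QX_t\rangle\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The process $Y_t=(I-\PV)X_t$ solves $Y_t'=-\lambda\big(Y_t-(I-\PV)\mm_t\big)$ with $Y_0=0$, so it is deterministic. Its weighted average $(I-\PV)\mm_t$ is therefore $Y_t$ itself. Hence $Y'=0$ and $Y=0$.

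Thus \eqref{eq:cbo} is an equation in $V$, driven by a Brownian motion with covariance $\PV Q\PV$. By It\^o's formula, the drift of $f(\|X_t\|^2)$ is the expression in brackets in \eqref{eq:ito}. Both $f'(y)$ and $yf''(y)$ are bounded for $y\ge0$. So this drift, and the square root of the quadratic variation of the local martingale part, are bounded on $[0,T]$ by a multiple of the integrable variable $1+\sup_{t\le T}\|X_t\|^2$. The local martingale is then a martingale by the Burkholder--Davis--Gundy inequality, and the expected drift is continuous in $t$. Taking expectations gives \eqref{eq:ito}.
\end{proof}

\section{Convergence Guarantees}\label{sec:convergence}

We prove two inequalities, each valid at all times for every solution, and then substitute one into the other. Fix an integer $k\ge3$ such that
\begin{equation}\label{eq:k}
    2(k-1)\,\sigma^2\lambda_{\min}\ge\lambda+b.
\end{equation}
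For a radius $r>0$, define the smoothed mass
\[
    M(t):=\EE\Big[\big(1-\|X_t\|^2/r^2\big)_+^k\Big]\le\mathbb{P}(\|X_t\|<r).
\]
The number $M(0)$ does not depend on $\alpha$, and it is positive by Assumption \ref{as:subspace}(iii).

\begin{lemma}[Loss of Mass]\label{lem:mass}
Let $C:=k(\lambda+2b)$. For every $r>0$,
\begin{equation}\label{eq:mass}
    M'(t)\ge-C\Big(1+\frac{\|\mm_t\|^2}{r^2}\Big)M(t).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ito} to $f(y)=(r^2-y)_+^k$. Drop the index $t$, and put $u:=(r^2-\|X\|^2)_+$. By Assumption \ref{as:subspace}(ii) and \eqref{eq:k}, the integrand satisfies
\begin{align*}
    &k\,u^{k-2}\Big[2\lambda u\langle X,h\rangle-b\,u\|h\|^2+2(k-1)\sigma^2\|h\|^2\langle X,QX\rangle\Big]\\
    &\qquad\ge k\,u^{k-2}\Big[\lambda\big(\|X\|^2\|h\|^2-2u\|X\|\|h\|\big)+b\|h\|^2\big(\|X\|^2-u\big)\Big]\\
    &\qquad\ge-k\Big(\lambda+\frac{b\|h\|^2}{r^2}\Big)u^k.
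\end{align*}
In the last line we used $z^2-2uz\ge-u^2$ with $z=\|X\|\|h\|$, and $\|X\|^2-u\ge r^2-2u\ge-u^2/r^2$. Wherever $u>0$, we have $\|h\|^2\le2r^2+2\|\mm\|^2$. Since $\EE[u^k]=r^{2k}M$, taking expectations gives \eqref{eq:mass}.
\end{proof}

Given $\eta>0$, Assumption \ref{as:objective} lets us choose first $\delta>0$ and then $r>0$ such that
\begin{equation}\label{eq:delta}
    \cE(x)\ge2\delta\quad\text{if }\|x\|^2>\eta,\qquad\qquad\cE(x)\le\delta\quad\text{if }\|x\|<r.
\end{equation}

\begin{lemma}[Laplace Principle in Product Form]\label{lem:laplace}
If \eqref{eq:delta} holds and $\alpha\ge1$, then
\begin{equation}\label{eq:laplace}
    M(t)\,\|\mm_t\|^2\le\eta\,\big(M(t)+\kappa_\alpha\big),\qquad\text{where }\ \kappa_\alpha:=\frac K\eta\,e^{(2-\alpha)\delta}.
\end{equation}
\end{lemma}

\begin{proof}
By the first half of \eqref{eq:delta}, $\|x\|^2e^{-\alpha\cE(x)}\le\eta\,e^{-\alpha\cE(x)}+Ke^{-2(\alpha-1)\delta}$ for all $x\in H$. Jensen's inequality then gives
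\[
    \|\mm_t\|^2\le\frac{\EE\big[\|X_t\|^2e^{-\alpha\cE(X_t)}\big]}{Z_t}\le\eta+\frac{Ke^{-2(\alpha-1)\delta}}{Z_t}.
\]
Multiply by $M(t)$, and note that $M(t)\le\mathbb{P}(\|X_t\|<r)\le e^{\alpha\delta}Z_t$ by the second half of \eqref{eq:delta}.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions \ref{as:objective} and \ref{as:subspace} hold, and suppose that $\lambda\ge b=\sigma^2\,\mathrm{Tr}(\PV Q\PV)$. Let $\varepsilon\in(0,E(0))$ and $T_\varepsilon:=\frac2\lambda\ln\frac{E(0)}{\varepsilon}$. There is $\alpha_0(\varepsilon)>0$ such that, for all $\alpha\ge\alpha_0(\varepsilon)$, every solution of \eqref{eq:cbo} on $[0,T_\varepsilon]$ satisfies
\[
    E(t)\le E(0)\,e^{-\lambda t/2}\qquad\text{and}\qquad\|\mm_t-x^*\|^2\le\frac\varepsilon2\qquad\text{for all }t\in[0,T_\varepsilon].
\]
In particular, $E(T_\varepsilon)\le\varepsilon$ and $\|\mm_{T_\varepsilon}-x^*\|^2\le\varepsilon$.
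\end{theorem}

\begin{proof}
Take $\eta=\varepsilon/4$, choose $\delta$ and $r$ as in \eqref{eq:delta}, and put $\gamma:=C(1+\eta/r^2)$. None of these depends on $\alpha$. Set
\[
    \alpha_0(\varepsilon):=\max\Big\{1,\ 2+\frac1\delta\Big(\gamma\,T_\varepsilon+\ln\frac{2K}{\eta\,M(0)}\Big)\Big\},
\]
so that $2\kappa_\alpha\le M(0)e^{-\gamma T_\varepsilon}$ whenever $\alpha\ge\alpha_0(\varepsilon)$.

\textbf{Step 1.} \textit{(The consensus point)}
Substituting \eqref{eq:laplace} into \eqref{eq:mass} gives
\begin{equation}\label{eq:closed}
    M'(t)\ge-\gamma\,\big(M(t)+\kappa_\alpha\big).
\end{equation}
Hence $e^{\gamma t}(M(t)+\kappa_\alpha)$ is nondecreasing, and $M(t)+\kappa_\alpha\ge M(0)e^{-\gamma t}\ge2\kappa_\alpha$ on $[0,T_\varepsilon]$. So $M(t)\ge\kappa_\alpha>0$ there, and \eqref{eq:laplace} yields $\|\mm_t\|^2\le2\eta=\varepsilon/2$.

\textbf{Step 2.} \textit{(Exponential decay)}
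Take $f(y)=y$ in \eqref{eq:ito}. Since $b\le\lambda$ and $\|h_t\|^2-2\langle X_t,h_t\rangle=\|\mm_t\|^2-\|X_t\|^2$, we get
\begin{equation}\label{eq:energy}
    E'(t)\le-\lambda E(t)+\lambda\|\mm_t\|^2.
\end{equation}
For $t\le T_\varepsilon$, Step 1 gives $\|\mm_t\|^2\le\varepsilon/2\le\frac12E(0)e^{-\lambda t/2}$. Therefore $(e^{\lambda t}E(t))'\le\frac\lambda2E(0)e^{\lambda t/2}$, and integration gives $e^{\lambda t}E(t)\le E(0)e^{\lambda t/2}$.
\end{proof}

\begin{remark}[The Time Horizon]
In view of Remark \ref{rem:compare}, Theorem \ref{thm:main} gives \cite[Theorem 3.6]{HK}. That theorem assumes $\lambda>b$, and asserts the same decay up to some time $T_*\in(0,T_\varepsilon]$ at which both errors are at most $\varepsilon$. The time $T_*$ constructed in \cite{HK} may depend on $\alpha$. Here $T_*=T_\varepsilon$ serves for all $\alpha\ge\alpha_0(\varepsilon)$, and the consensus point is accurate from time $0$ onward.
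\end{remark}

\begin{remark}[Objectives without Growth at Infinity]
Assumption \ref{as:objective}(3) is only a convenience. Without it, the bound $\|x\|^2e^{-\alpha\cE(x)}\le\eta e^{-\alpha\cE(x)}+e^{-2\alpha\delta}\|x\|^2$ and the proof of Lemma \ref{lem:laplace} give $M\|\mm\|^2\le\eta M+e^{-\alpha\delta}E$. So $G:=M/(r^2+E)$ satisfies \eqref{eq:laplace} with $\kappa_\alpha=e^{-\alpha\delta}/\eta$. Since $E'\le\lambda\|\mm\|^2$ by \eqref{eq:energy}, it also satisfies \eqref{eq:mass} with $C+\lambda$ in place of $C$. Step 1 then applies to $G$ for all large $\alpha$, and Step 2 is unchanged.
\end{remark}

\section{Conclusion}

Global convergence of the mean-field dynamics \eqref{eq:cbo} follows from the two linear differential inequalities \eqref{eq:closed} and \eqref{eq:energy}, solved one after the other. The argument applies to any solution, so it is independent of the well-posedness theory of \cite{HK}, which we have not revisited. With $H=V=\mathbb{R}^d$ and $Q=I$, it also covers classical isotropic CBO with $\lambda\ge d\sigma^2$. As in \cite{HK}, the time horizon is finite and the dynamics stays in $V$. The exponent $k$ grows like $1/\lambda_{\min}$, so the proof does not extend as it stands to an infinite-dimensional active subspace.

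\begin{thebibliography}{99}

\bibitem{CCTT}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck and O.~Tse,
\emph{An analytical framework for consensus-based global optimization method},
Math. Models Methods Appl. Sci. \textbf{28} (2018), 1037--1066.

\bibitem{CSRKE}
Y.~Chao, X.~Sun, K.~Riedl, M.~Khadiv and J.~Etesami,
\emph{Convergence of consensus-based particle methods for nonconvex bi-level optimization},
arXiv:2605.19667 (2026).

\bibitem{FHKM}
M.~Fornasier, H.~Huang, J.~Klemenc and G.~Malaspina,
\emph{From consensus-based optimization to evolution strategies: proof of global convergence},
arXiv:2602.11677 (2026).

\bibitem{FKR}
M.~Fornasier, T.~Klock and K.~Riedl,
\emph{Consensus-based optimization methods converge globally},
SIAM J. Optim. \textbf{34} (2024), 2973--3004.

\bibitem{FRRS}
M.~Fornasier, P.~Richt\'arik, K.~Riedl and L.~Sun,
\emph{Consensus-based optimization with truncated noise},
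arXiv:2310.16610 (2023).

\bibitem{FS}
M.~Fornasier and L.~Sun,
\emph{A PDE framework of consensus-based optimization for objectives with multiple global minimizers},
arXiv:2403.06662 (2024).

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger,
\emph{Elliptic Partial Differential Equations of Second Order},
2nd ed., Springer, 1983.

\bibitem{HHK}
M.~Herty, H.~Huang and H.~Kouhkouh,
\emph{Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces},
arXiv:2608.23066 (2026).

\bibitem{HK}
H.~Huang and H.~Kouhkouh,
\emph{A derivative-free particle method for optimization in Hilbert spaces},
arXiv:2605.31565 (2026).

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin,
\emph{A consensus-based model for global optimization and its mean-field limit},
Math. Models Methods Appl. Sci. \textbf{27} (2017), 183--204.

\bibitem{RY}
D.~Revuz and M.~Yor,
\emph{Continuous Martingales and Brownian Motion},
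3rd ed., Springer, 1999.

\end{thebibliography}

\end{document}
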